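# The Price of a Geodesic Teacher: Exponential Residual Control between Distant Gaussians in Hyperbolic Space

Claude

*Autonomous unpublished manuscript*

## Abstract

A reference-guided Schrödinger bridge regresses a drift onto teacher paths, adds noise of intensity $\sigma$, and spends control energy to restore the target. HyRef-SB bounds this energy by the regression error and the teacher's Fisher information. We show that the Fisher term can be a real and exponentially large cost. Take two unit Riemannian Gaussians at distance $R$ in hyperbolic space of curvature $-1$ and fixed dimension $d\ge2$. Pair them by minibatch optimal transport with any fixed batch size, interpolate along geodesics, and regress exactly. For $\sigma^2=e^{-\alpha R}$ with $0<\alpha<1$, the minimum control energy is $\exp(R\min\{\alpha,1-\alpha\}+o(R))$ as $R\to\infty$. The Euclidean budget tends to zero in the same regime. For $\alpha\ge1/2$, the HyRef-SB budget has the optimal exponent. For $\alpha<1/2$, the exact reference saves at most a constant factor over Brownian motion. For endpoints supported in two distant unit balls, we also prove a trade-off between Fisher information and excess kinetic energy. It holds for every teacher and coupling, and its leading constant is sharp.

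## 1 Introduction

A learned reference is meant to leave little work for the controller of a Schrödinger bridge. HyRef-SB (Anonymous, Proposition 5.3) makes this quantitative. Suppose a regular teacher has time-integrated Fisher information $\mathcal I_{\rm T}$ and the reference has regression error $\varepsilon_{\rm reg}$. Then the target can be reached with energy at most

$$B_\sigma=\frac1{2\sigma^2}\Big(\sqrt{\varepsilon_{\rm reg}}+\frac{\sigma^2}2\sqrt{\mathcal I_{\rm T}}\Big)^2. \tag{1}$$

The control behind (1) reproduces every intermediate marginal of the teacher, whereas a bridge only has to match the last one. One could therefore hope for a much smaller budget when regression is exact.

Negative curvature obstructs this improvement. Geodesics between two populations at distance $R$ pass through a neck of width about $e^{-R/2}$. We show that the regressed drift slows down outside the neck, because points there are mostly reached by shorter teacher geodesics. A noisy particle that leaves the neck falls behind, and the drift does not make up the delay. The controller must either hold the particle inside the neck or push it forward itself.

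This paper makes three contributions. First, for Gaussian endpoints, a geodesic teacher with fixed batch size, and exact regression, we determine the exponential order of the minimum energy. Second, in that setting, we show that any smaller exponential budget leaves almost all the mass at distance of order $R$ from the target. Third, for endpoints supported in unit balls, we determine to leading order how much extra kinetic energy a teacher needs to reduce its Fisher information.

## 2 Related Work

**Bridges and Fisher information.** The closest result is the upper bound (1), which uses the score correction of stochastic interpolants (Albergo et al., 2025). Integrated Fisher information also governs the small-noise expansion of Brownian bridge costs (Conforti & Tamanini, 2021). We know of no earlier lower bound for the cost relative to an exactly regressed geodesic drift.

**Manifold flows and minibatch couplings.** Geodesic teachers come from Riemannian flow matching (Chen & Lipman, 2024), and minibatch pairing from Pooladian et al. (2023) and Tong et al. (2024). Boïté et al. (2026) study the resulting population coupling, and Cai et al. (2026) study optimal couplings on manifolds. Guan et al. (2026) prove error upper bounds for deterministic samplers on Hadamard manifolds. Exponential moments enter their rates for positive-definite matrices. Our results are lower bounds for the noisy dynamics and apply to every control.

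**Classical ingredients.** The contraction of geodesic interpolants under negative curvature is classical (Cordero-Erausquin et al., 2001). So is the principle that confining a diffusion costs Fisher information (Donsker & Varadhan, 1975). Lemma A.2 adapts the conditional-score argument of Blachman (1965). The inequality $\mathcal I_{\rm T}\ge(d-1)^2$ in Appendix D is the spectral bound of McKean (1970).

## 3 Preliminaries

Let $\mathbb H^d$, $d\ge2$, have curvature $-1$ and distance $d_H$. Fix points $o_0,o_1$ at distance $R$, and call the geodesic through them the *axis*. Let $\rho(z)$ be the distance from $z$ to the axis. Let $u(z)$ be the position of the nearest axis point, with $u(o_0)=0$ and $u(o_1)=R$. The metric is $\cosh^2\!\rho\,du^2+d\rho^2+\sinh^2\!\rho\,d\Omega^2$, so

$$|\nabla u|=\operatorname{sech}\rho,\qquad \Delta u=0,\qquad \Delta\rho=\tanh\rho+(d-2)\coth\rho. \tag{2}$$

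If two sides $r,\tau$ of a triangle meet at angle $\vartheta$, the third side $a$ satisfies

$$\cosh a=\cosh(r-\tau)+(1-\cos\vartheta)\sinh r\sinh\tau. \tag{3}$$

Along a unit-speed geodesic, half the squared distance to a fixed point has second derivative at least $1$.

For a smooth nonexplosive drift $b$, let $Q^b$ be the law on $[0,1]$ of the diffusion $Z$ with generator $\langle b,\nabla\rangle+\frac{\sigma^2}2\Delta$ and initial law $\mu_0$. The minimum residual energy is

$$\mathcal K(b)=\inf\{\mathrm{KL}(P\|Q^b):P_0=\mu_0,\ P_1=\mu_1\}.$$

We use two standard inequalities. For every event $E$,

$$\mathrm{KL}(P\|Q)\ge P(E)\log\frac1{Q(E)}-\log2. \tag{4}$$

A continuous martingale started at zero, with quadratic variation at most $v$, reaches a level $x>0$ with probability at most $e^{-x^2/(2v)}$.

## 4 Geodesic Teachers and Their References

A *teacher* is a random absolutely continuous path $(\psi_t)_{t\in[0,1]}$ with finite expected action and endpoint laws $\mu_0,\mu_1$. If $p_t$ is the density of $\psi_t$ with respect to volume, set

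$$b_*(t,z)=\mathbb E[\dot\psi_t\mid\psi_t=z],\qquad \mathcal I_{\rm T}=\int_0^1\!\!\int|\nabla\log p_t|^2p_t\,dz\,dt.$$

The field $b_*$ is the population minimizer of velocity regression.

**The Gaussian example.** Let $\mu_i$ have density $f_i\propto e^{-d_H(\cdot,o_i)^2/2}$. Fix $m\ge1$ and draw independent samples $X_1,\dots,X_m\sim\mu_0$ and $Y_1,\dots,Y_m\sim\mu_1$. Choose a permutation $\pi$ minimizing $\sum_kd_H(X_k,Y_{\pi(k)})^2$, with ties broken uniformly. Let $\psi$ be the constant-speed geodesic from $X_1$ to $Y_{\pi(1)}$.

This is the optimal HyRef-SB teacher for one condition and zero support weight. For $m=1$ it is ordinary Riemannian flow matching. Lemma A.2 shows that $p$ is smooth and positive and that $b_*$ is smooth. Exact regression therefore determines the reference everywhere, and (1) becomes $B_\sigma=\sigma^2\mathcal I_{\rm T}/8$.

## 5 Theoretical Analysis: Residual Energy and Teacher Design

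The first three statements concern the Gaussian example. Their constants depend only on $d$ and $m$, and on $\alpha,\gamma$ where these occur. They are proved in Appendices A–C. The last theorem is proved in Appendix D.

**Proposition 5.1 (Arrival probability).** *There are $\kappa,C>0$ with the following property. Let $CR^{3/4}\le j\le R/C$ and $L=\kappa j^2/(4R)$. For every $\sigma>0$, the diffusion with drift $b_*$ started at any $z$ with $u(z)\le L$ satisfies*

$$\Pr\big(u(Z_1)\ge R-L\big)\le3\exp\Big(-\min\Big\{\frac{L^2}{16\sigma^2},\ \sigma^2e^{R-Cj}\Big\}\Big).$$

The two terms are the costs of making up the delay and of staying in the neck.

**Theorem 5.2 (Residual energy under exact regression).** *For $R\ge C$ and $0<\sigma\le1$, we have $\mathcal K(b_*)\le B_\sigma\le C\sigma^2e^R$ and*

$$e^{-CR^{3/4}}\min\{\sigma^2e^R,\sigma^{-2}\}-2\ \le\ \mathcal K(b_*)\ \le\ C\min\{\sigma^2e^R,R^2\sigma^{-2}\}. \tag{5}$$

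*If $\sigma^2=e^{-\alpha R}$ with $\alpha$ fixed and $R\to\infty$, then:*

1. *For $0\le\alpha<1/2$, both $\mathcal K(b_*)$ and the Brownian cost $\mathcal K(0)$ are $\Theta(R^2/\sigma^2)$.*
2. *For $1/2\le\alpha<1$, $\mathcal K(b_*)=e^{(1-\alpha)R+o(R)}=B_\sigma^{\,1-o(1)}$.*
3. *For $\alpha>1$, $\mathcal K(b_*)\to0$.*

Thus (1) cannot be replaced by $\mathrm{poly}(R)\,B_\sigma^{1-\epsilon}$ for any $\epsilon>0$, even at zero regression error. In $\mathbb R^d$, the same teacher has $B_\sigma\le md\sigma^2/4$ at every separation (Appendix A.2).

**Corollary 5.3 (Approximate targets and soft penalties).** *Let $\sigma^2=e^{-\alpha R}$ with $0<\alpha<1$, and let $0\le\gamma<\min\{\alpha,1-\alpha\}$. There is $c>0$ such that, as $R\to\infty$,*

$$\sup\big\{P(d_H(Z_1,o_1)\le cR):P_0=\mu_0,\ \mathrm{KL}(P\|Q^{b_*})\le e^{\gamma R}\big\}\to0.$$

This covers the uncontrolled reference. It also covers every minimizer of $\mathrm{KL}(P\|Q^{b_*})+\eta\mathcal D(P)$ subject to $P_0=\mu_0$, provided $0\le\mathcal D\le1$ and $\eta\le e^{\gamma R}$. Indeed, comparison with $P=Q^{b_*}$ bounds the minimizer's entropy by $\eta$. A bounded penalty such as Gaussian-kernel MMD$^2$ therefore needs an exponentially large weight in this example.

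We next ask whether another teacher avoids the large budget. For any teacher with $\mathcal I_{\rm T}<\infty$, define its excess action and its logarithmic saving in Fisher information by

$$\delta=\mathbb E\Big[\int_0^1|\dot\psi_t|^2dt-d_H(\psi_0,\psi_1)^2\Big],\qquad \Lambda=\log\frac{e^R/R}{\mathcal I_{\rm T}}.$$

**Theorem 5.4 (Sharp action–information trade-off).** *Let $R\ge C=C(d)$.*

1. *Every teacher with $\mathcal I_{\rm T}<\infty$ and endpoints in $B(o_0,1)$ and $B(o_1,1)$ satisfies*
$$\sqrt{\delta\,\mathcal I_{\rm T}}+C\ \ge\ \frac{1-4/R}{1+(d-1)/\sqrt{\mathcal I_{\rm T}}}\,(d-1)\Lambda. \tag{6}$$
*In particular, every such geodesic teacher has $\mathcal I_{\rm T}\ge c(d)e^R/R$, whatever its coupling.*
2. *For each $\epsilon>0$ there are endpoint laws in these balls and optimally coupled teachers $\psi^S$ between them, for $0\le S\le R/2-\log R$, such that $\psi^0$ is geodesic and*
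$$\delta\le1,\qquad \sqrt{\delta\,\mathcal I_{\rm T}}\le2(1+\epsilon)(d-1)S+C_{d,\epsilon},\qquad \Lambda\ge2S-\log(1+S)-C_{d,\epsilon}.$$

When $\Lambda$ and $\mathcal I_{\rm T}$ are large, (6) reads $\delta\,\mathcal I_{\rm T}\ge(1-o(1))(d-1)^2\Lambda^2$. Part 2 shows that this constant is optimal. At the largest $S$, one unit of excess action, out of a total of about $R^2$, lowers $\mathcal I_{\rm T}$ from order $e^R/R$ to $O(R^2)$.

## 6 Discussion

The cost in Theorem 5.2 comes from the teacher. Translating $\mu_0$ isometrically along the axis connects the same Gaussians with action $O(R^2)$ and $\mathcal I_{\rm T}=O(1)$. Its exact reference needs energy only $O(\sigma^2)$, by Lemma C.1.

The results have three limitations. The bounds in (5) leave a factor $e^{O(R^{3/4})}$, and we do not treat batch sizes that grow with $R$. A trained network may extrapolate outside the neck differently from the population minimizer. Finally, the results require large $R$, so they make no claim about the HyRef-SB experiments, whose cellular calibration keeps training data within hyperbolic diameter $2\log9$.

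## 7 Conclusion

Between distant hyperbolic Gaussians, an exactly regressed geodesic reference can leave exponentially much work for the controller, and the Fisher budget can have the correct exponent. In that regime the budget can be lowered substantially only by changing the reference. For endpoints in unit balls, Theorem 5.4 gives the kinetic price of doing so through the teacher.

# Appendix

In Appendices A–C, $R$ is large and the constants $c,C$ depend only on $d,m$. For endpoints $x,y$ and a point $z$, write $a_0=d_H(x,o_0)$, $a_1=d_H(y,o_1)$ and $r_i=d_H(z,o_i)$.

## A The Conditional Law of the Teacher

### A.1 Matching probabilities

By exchangeability, the endpoint pair has density $mf_0(x)f_1(y)\Pi(x,y)$, where

$$\Pi(x,y)=\Pr(\pi(1)=1\mid X_1=x,\ Y_1=y)\le1.$$

**Lemma A.1 (Lower bounds for matching).** *Suppose $d_H(x',o_0),d_H(y',o_1)\le A$ and*

$$G:=d_H(x,y')^2+d_H(x',y)^2-d_H(x,y)^2-d_H(x',y')^2>16(1+N),$$

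*where $N$ bounds the four distances in $G$. Then $\Pi\ge e^{-C(1+A^2)}$ on $B(x,1)\times B(y,1)$. Moreover, for all $x,y$,*

$$\Pi(x,y)\ge e^{-C(R+a_0^2+a_1^2)}. \tag{7}$$

*Proof.* Moving each of the four points by at most $1$ changes $G$ by at most $16(1+N)$. With probability at least $e^{-C(1+A^2)}$, all other sources lie in $B(x',1)$ and all other targets lie in $B(y',1)$. On that event, a swap strictly improves any permutation with $\pi(1)\ne1$.

For (7), put $D=d_H(x,y)\le R+a_0+a_1$. Obtain $x',y'$ by sliding both points forward by $h=10\sqrt{1+D}$ along a geodesic through them. Then $G=2h^2>16(1+D+h)$, and the first claim applies with $A=a_0+a_1+h$. ∎

### A.2 Regularity and Fisher information

Describe a geodesic by its position $z$ at time $t$, its speed $s$, and its unit direction $\theta$ at $z$. Its endpoints are

$$x=\operatorname{Exp}_z(-ts\theta),\qquad y=\operatorname{Exp}_z((1-t)s\theta).$$

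We have $dx\,dy=\sinh^{d-1}\!s\,ds\,d\theta\,dz$. For $t=0$ this is the polar volume formula. It extends to all $t$ because geodesic flow preserves speed and Liouville measure. Given $\psi_t=z$, the pair $(s,\theta)$ therefore has density $W/\mathcal Z$, where

$$W=e^{-\Phi_\theta(s)}\,\Pi(x,y)\sinh^{d-1}\!s,\qquad \Phi_\theta(s)=\tfrac12(a_0^2+a_1^2),\qquad \mathcal Z=\iint W\,ds\,d\theta.$$

Write $\mathbb E_{t,z}$ for this conditional expectation. Then $b_*(t,z)=\mathbb E_{t,z}[s\theta]$, and $p_t(z)$ is a constant multiple of $\mathcal Z$.

**Lemma A.2 (Smoothness and information).** *The density $p$ is positive, both $p$ and $b_*$ are smooth on $[0,1]\times\mathbb H^d$, and $\mathcal I_{\rm T}\le Ce^R$.*

*Proof.* Positivity follows from (7). Write $\Pi$ as an integral over the other $2m-2$ samples. Express those samples in a frame at $x$, obtained by transporting a frame at $z$ back along the geodesic. The matching rule is invariant under isometries, so in these variables it does not depend on $(t,z)$. Only the Gaussian factors do. Their derivatives introduce at most exponential factors in $s$ and the sample distances. Dominated differentiation gives smoothness of $p$ and $pb_*$.

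Let $\xi$ be a Killing field. Applying its flow to all $2m$ samples moves $\psi_t$ by the same flow and preserves volume. Differentiating this identity against a test function gives

$$\xi\log p_t(\psi_t)=\mathbb E\Big[\sum_{k=1}^m\big(\xi\log f_0(X_k)+\xi\log f_1(Y_k)\big)\Bigm|\psi_t\Big]. \tag{8}$$

The summands are independent and centered.

Let $o$ be the midpoint of $o_0,o_1$, and let $\xi_1,\dots,\xi_d$ generate translations along orthogonal geodesics through $o$. At distance $r$ from $o$, the form $\sum_k\langle\xi_k,\cdot\rangle^2$ has radial eigenvalue $1$ and transverse eigenvalues $\cosh^2r$. Jensen's inequality in (8) yields

$$\int|\nabla\log p_t|^2p_t\le2md\,\mathbb E\big[a^2\cosh^2(R/2+a)\big]\le Ce^R,\qquad a=d_H(X_1,o_0).\qquad∎$$

In $\mathbb R^d$, applying (8) to the coordinate translations gives $\mathcal I_{\rm T}\le2md$.

### A.3 Localization

**Lemma A.3 (One nearby pair localizes the conditional law).** *Let $A\ge\sqrt R$. Suppose some geodesic through $z$ at time $t$ has $a_0,a_1\le A$. Then*

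$$\mathbb E_{t,z}e^{2(a_0+a_1)}\le e^{CA},\qquad \mathbb E_{t,z}s\le R+CA.$$

*In particular, $|b_*|\le C(r_0+r_1)$ everywhere, so the reference does not explode.*

*Proof.* The given geodesic has speed $s_0\le R+2A\le3A^2$. Vary the speed over $[s_0+1,s_0+2]$ and the direction within angle $e^{-s_0-2}$. The endpoints move by at most $3$, so (7) gives $\mathcal Z\ge e^{-CA^2}$.

Put $a=a_0+a_1$. Since $s\le R+a$,

$$e^{2a}W\le e^{-s}\exp\big(dR+(d+2)a-a^2/4\big).$$

For large $C'$, the integral of this bound over $\{a\ge C'A\}$ is at most $\mathcal Z$. This proves the first estimate, and Jensen's inequality gives the second. For the last claim, use the constant geodesic and $A=r_0+r_1\ge R$. ∎

## B The Regressed Drift near the Neck

Set $\lambda_t=t^2+(1-t)^2\in[\frac12,1]$ and $\zeta=u(z)-tR$. Define the surplus speed

$$D(t,z)=\langle b_*,\nabla u\rangle-R-\frac{(2t-1)\zeta}{\lambda_t}.$$

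**Lemma B.1 (Drift estimates).** *There are $\kappa\in(0,1)$ and $C$ such that the following holds for all sufficiently large $C_0$. Suppose $L\ge C_0\sqrt R$ and $C_0L\le j\le R/C_0$. Put*

$$t_0=5L/R,\qquad J=[\tfrac12-j/R,\ \tfrac12+j/R],\qquad w=e^{-R/2+12j}.$$

*At every $(t,z)$ with $|\zeta|\le4L$:*

*(a) $D\le C\sqrt R$ if $t\in[t_0,1-t_0]$, and $D\le CL$ otherwise.*

*(b) $D\le-\kappa j$ if $t\in J$ and $\rho\ge w$.*

*(c) $\langle b_*,\nabla\rho\rangle\ge-e^{-R/2+Cj}$ if $t\in J$ and $0<\rho\le8w$.*

*Proof.* No constant below depends on $C_0$.

**Step 1: far from the axis, or near the endpoints.** By (2) and Lemma A.3, $\langle b_*,\nabla u\rangle\le C(R+\rho)\operatorname{sech}\rho$. This is at most $R/2$ once $\rho\ge\rho_0(d,m)$. There $D\le-R/4$, which gives (a) and (b). From now on, assume $\rho\le\rho_0$.

If $t\le t_0$, then $r_0\le10L$. The geodesic through $z$ at time $t$ that ends at $o_1$ has speed at most $4R$, and hence $a_0\le30L$. Lemma A.3 gives $D\le CL$. The case $t\ge1-t_0$ is symmetric. From now on, assume $t\in[t_0,1-t_0]$, so that $L\le u\le R-L$.

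**Step 2: reduction to two directions.** Let $e_i$ be the unit vector at $z$ pointing to $o_i$. Let $\varphi$ be the angle between $-e_0$ and $e_1$. The two right triangles with a vertex at the foot of $z$ on the axis give

$$\varphi=\arctan\frac{\sinh\rho}{\tanh u}+\arctan\frac{\sinh\rho}{\tanh(R-u)}\le\pi-c. \tag{9}$$

Write $\Phi^0=\Phi_{-e_0}$ and $\Phi^1=\Phi_{e_1}$. Every $\theta$ makes an angle of at least $\varphi/2$ with $e_1$ or with $-e_0$.

In the first case, compare $\theta$ with $-e_0$ at the same speed. We have $a_0(\theta)\ge|ts-r_0|=a_0(-e_0)$. Since $1-\cos(\varphi/2)\ge(1-\cos\varphi)/4$, equation (3) also gives $a_1(\theta)\ge a_1(-e_0)-\log8$. The second case is symmetric. Therefore

$$\Phi_\theta(s)\ge\min_i\Phi^i(s)-C(R+s). \tag{10}$$

Define

$$s_*=\frac{tr_0+(1-t)r_1}{\lambda_t}=R+\frac{(2t-1)\zeta}{\lambda_t}+O(1).$$

Then $|s_*-R|\le j$ and $D\le\mathbb E_{t,z}s-s_*+C$. Along any unit-speed ray from $z$, the derivative of $\frac12d_H(\cdot,o_i)^2$ at parameter $\tau$ is at least $\tau-r_i$. Consequently

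$$(\Phi^i)'(s)\ge\lambda_t(s-s_*). \tag{11}$$

**Step 3: the matching rule permits these directions.** We claim that

$$\mathcal Z\ge\exp\big[-\Phi^i(s_*-h)-C(R+h^2)\big]\qquad(0\le h\le j,\ i=0,1). \tag{12}$$

The definition of $s_*$ gives $t(ts_*-r_0)+(1-t)((1-t)s_*-r_1)=0$. By symmetry, assume $ts_*\ge r_0$ and $(1-t)s_*\le r_1$.

Take $s=s_*-h$ and $\theta\in\{-e_0,e_1\}$, with endpoints $x,y$. Let $A=C_1\sqrt R$, with $C_1$ fixed below. Put $x'=\operatorname{Exp}_z(r_0'e_0)$ and $y'=\operatorname{Exp}_z(r_1'e_1)$, where

$$r_0'=\min\{r_0,\ ts-A\},\qquad r_1'=\max\{r_1,\ (1-t)s+A\}.$$

Here $r_0'\ge0$, because $ts\ge4L\ge A$. Also $d_H(x',o_0)\le A+h$ and $d_H(y',o_1)\le A$.

The pairs $(x,y')$ and $(x',y)$ each subtend an angle $\pi$ or $\pi-\varphi\ge c$ at $z$. By (3),

$$d_H(x,y')\ge ts+r_1'-C,\qquad d_H(x',y)\ge r_0'+(1-t)s-C.$$

Moreover $d_H(x,y)=s$ and $d_H(x',y')\le r_0'+r_1'$, and all four distances are at most $4R$. Expanding the squares gives

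$$G\ge2(ts-r_0')\big(r_1'-(1-t)s\big)-CR\ge2A^2-CR.$$

For large $C_1$, Lemma A.1 gives $\Pi\ge e^{-C(R+h^2)}$ on $B(x,1)\times B(y,1)$.

Now vary the speed over $[s,s+\frac12]$ and the direction within angle $e^{-s-1}$. The endpoints stay in these balls, $\Phi$ changes by at most $CR$, and the variations have measure at least $e^{-CR}$. This proves (12).

Combining (10) and (12), we obtain a constant $C_2\ge1$ such that, for $s_1\in[R/2,2R]$ and $0\le h\le j$,

$$\mathbb E_{t,z}s\le s_1+\sum_{i=0}^1\int_{s_1}^\infty\exp\big[\Phi^i(s_*-h)-\Phi^i(s)+C_2(R+h^2+s-s_1)\big]ds. \tag{13}$$

**Step 4: proof of (a).** By (11), $\Phi^i(s)-\Phi^i(s_*)\ge(s-s_*)^2/4$ for $s\ge s_*$. In (13), take $h=0$ and $s_1=s_*+C\sqrt R$ with $C$ large. Each integral is then at most $1$.

**Step 5: proof of (b).** For $t\in J$ we have $r_0,r_1\ge R/2-2j$. If $\rho\ge w$, then (9) gives $\varphi\ge w$.

The geodesic leaving $z$ in direction $-e_0$ is closest to $o_1$ at the parameter $\tau_c$ with $\tanh\tau_c=\tanh r_1\cos\varphi$. Hence

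$$\tau_c\le\log(2/w)\le R/2-11j.$$

For $s\ge s_*-j$, the parameter $\tau=(1-t)s$ is at least $R/2-2j\ge\tau_c$. By strong convexity, the derivative of $\frac12d_H(\cdot,o_1)^2$ there is at least $\tau-\tau_c\ge\tau-r_1+9j$. The same reasoning applies to $\Phi^1$, with the endpoints exchanged. Since $t,1-t\ge1/3$, (11) improves to

$$(\Phi^i)'(s)\ge\lambda_t(s-s_*)+3j\ge2j\qquad(s\ge s_*-j).$$

In (13), take $h=j/(2C_2)$ and $s_1=s_*-h/2$. The exponent is at most

$$-\frac{j^2}{4C_2}+C_2R-(2j-C_2)(s-s_1)\le-(s-s_1).$$

Thus $D\le-h/2+C\le-\kappa j$, with $\kappa=1/(8C_2)$.

**Step 6: proof of (c).** Here (9) gives $\varphi\le Cw$. The geodesic with $\theta=-e_0$ and $s=R$ has $a_0\le j$. By (3), it also has

$$\cosh a_1\le e^j+\varphi^2e^{r_1+(1-t)R}\le e^{Cj}.$$

Lemma A.3 therefore gives $\mathbb E_{t,z}e^{2a_0}\le e^{Cj}$.

Let $V\in\mathbb R^{d-1}$ be the hyperboloid coordinates transverse to the axis, so that $|V|=\sinh\rho$. Along unit-speed geodesics $V''=V$, and so

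$$\partial_\theta V(z)=\frac{\cosh(ts)V(z)-V(x)}{\sinh(ts)}.$$

Take the inner product with $V(z)/|V(z)|$ and use $|V(x)|\le\sinh a_0$. This gives

$$\langle s\theta,\nabla\rho\rangle\ge-\frac{s\sinh a_0}{\sinh(ts)}\ge-3(1+2r_0)e^{2a_0-r_0}.$$

The last step uses $t\ge1/3$, $ts\ge r_0-a_0$, and the fact that $r/\sinh r$ is decreasing and at most $(1+2r)e^{-r}$. Taking expectations proves (c), since $R/2-2j\le r_0\le R\le e^j$. ∎

## C Arrival Probability and Control Energy

### C.1 Proof of Proposition 5.1

For large $C$, the parameters satisfy Lemma B.1 with $C_0$ as large as we wish. Set $U_t=(u(Z_t)-tR)/\sqrt{\lambda_t}$. By (2) and Itô's formula,

$$dU_t=\lambda_t^{-1/2}D(t,Z_t)\,dt+dM_t,\qquad \langle M\rangle_1\le2\sigma^2.$$

The event $\{\sup_t|M_t|>L/2\}$ has probability at most $2e^{-L^2/(16\sigma^2)}$. It remains to bound the probability of

$$E=\{U_1\ge-L,\ \sup\nolimits_t|M_t|\le L/2\}.$$

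**Arrival forces time in the neck.** By Lemma B.1(a), the positive drift accumulated while $|U_t|\le4L$ is at most $C\sqrt R+CL^2/R\le L$. On $E$, the process $U$ therefore rises by at most $2L$ over any time interval spent in $[-4L,4L]$. It cannot cross $[L,4L]$ or $[-4L,-L]$ upward. Since $U_0\le L$ and $U_1\ge-L$, it stays in $[-4L,4L]$ throughout.

Let $T$ be the time in $J$ during which $\rho(Z_t)\ge w$. Lemma B.1(b) gives

$$-2L\le U_1-U_0\le2L-\kappa jT.$$

Hence $T\le4L/(\kappa j)=|J|/2$ on $E$.

**Time in the neck is unlikely.** Choose a smooth $F$ with $F(0)=0$ such that

$$F'(r)=r\ \text{on }[0,w],\qquad F'=0\ \text{on }[8w,\infty),\qquad 0\le F'\le2w,\qquad F''\ge-\tfrac14.$$

Then $F(\rho)$ is smooth on $\mathbb H^d$ and takes values in $[0,16w^2]$. By (2), its Laplacian is at least $1$ on $\{\rho<w\}$ and at least $-1/4$ elsewhere.

Let $N$ be the martingale increment of $F(\rho(Z_t))$ over $J$. Its quadratic variation is at most $4\sigma^2w^2|J|$. On $E$, Itô's formula and Lemma B.1(c) give

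$$16w^2\ge\tfrac3{16}\sigma^2|J|-2we^{-R/2+Cj}|J|+N.$$

Suppose $\sigma^2\ge e^{-R+C'j}$ with $C'$ large. Since $|J|\ge e^{-j}$, the last display forces $N\le-\sigma^2|J|/8$. Therefore

$$\Pr(E)\le\exp\Big(-\frac{\sigma^2|J|}{512w^2}\Big)\le\exp(-\sigma^2e^{R-C'j}).$$

For smaller $\sigma$, the asserted bound exceeds $3/e$ and is trivial. ∎

### C.2 Feasible controls

The next lemma is the score-correction argument behind (1). We include it to justify its use here.

**Lemma C.1 (Score correction).** *Let $q_t$ be smooth positive probability densities from $\mu_0$ to $\mu_1$. Suppose $\partial_tq+\operatorname{div}(qv)=0$ with $v$ smooth and $\iint(|v|^2+|\nabla\log q|^2)q<\infty$. For every smooth nonexplosive drift $b$,*

$$\mathcal K(b)\le\frac1{2\sigma^2}\int_0^1\!\!\int\Big|v+\frac{\sigma^2}2\nabla\log q_t-b\Big|^2q_t\,dz\,dt.$$

*Proof.* The density $q$ solves the forward equation for the drift $b'=v+\frac{\sigma^2}2\nabla\log q$. By the maximum principle, the $b'$-diffusion started from $\mu_0$ and killed on leaving a ball has density at most $q_t$.

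The function $\sqrt{1+d_H(\cdot,o_0)^2}$ has bounded gradient and Laplacian. Its expectation under the stopped diffusion is thus at most $C+C\iint(\sigma^2+|b'|)q$, uniformly over balls. So the diffusion does not explode, and its marginals equal $q_t$. Localized Girsanov and lower semicontinuity of entropy give the bound. ∎

### C.3 Proofs of Theorem 5.2 and Corollary 5.3

**Upper bounds.** The pair $(p,b_*)$ solves the continuity equation. Lemmas A.2 and C.1 give $\mathcal K(b_*)\le B_\sigma\le C\sigma^2e^R$.

Next, let $q_t$ be the translate of $\mu_0$ by $tR$ along the axis. Its velocity is $R\partial_u$, of norm $R\cosh\rho$, and its Fisher information is constant. Using $|b_*|\le C(r_0+r_1)$ in Lemma C.1 bounds both $\mathcal K(b_*)$ and $\mathcal K(0)$ by $CR^2/\sigma^2$.

**Lower bounds.** Let $H$ be the minimum in Proposition 5.1, and let

$$E'=\{u(Z_0)\le L,\ u(Z_1)\ge R-L\}.$$

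Then $Q^{b_*}(E')\le3e^{-H}$. Every $P$ with the prescribed endpoints has $P(E')\ge1/2$ for large $R$. By (4),

$$\mathcal K(b_*)\ge H/2-2.$$

Taking $j=CR^{3/4}$ proves (5), and parts 2 and 3 follow.

For part 1, take $j=\epsilon R$ with $C\epsilon<1-2\alpha$. For large $R$, we then have $H=L^2/(16\sigma^2)\ge cR^2/\sigma^2$. Under the Brownian reference, $u(Z_t)-u(Z_0)$ is a martingale with quadratic variation at most $\sigma^2$. Applying (4) to $\{u(Z_1)-u(Z_0)\ge R/2\}$ gives $\mathcal K(0)\ge cR^2/\sigma^2$. This proves Theorem 5.2.

For the corollary, take $j=\epsilon R$ with $\epsilon$ so small that $H\ge e^{\gamma'R}$ for some $\gamma'>\gamma$. Then $L=cR$, and (4) gives

$$P(d_H(Z_1,o_1)\le L)\le\mu_0(u>L)+\frac{e^{\gamma R}+\log2}{H-\log3}\longrightarrow0.\qquad∎$$

## D Proof of Theorem 5.4

Write $I=\mathcal I_{\rm T}$. Constants depend on $d$, and in D.2 also on $\epsilon$.

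### D.1 The lower bound

By (2), the smooth bounded field $\nabla\log\cosh\rho=\tanh\rho\,\nabla\rho$ has divergence $d-1$. Integration by parts gives $I\ge(d-1)^2$. Inequality (6) is trivial if $\Lambda\le1$, so assume $\Lambda>1$.

Put $a=\frac12\log(RI)\ge2$ and consider the slab $\Sigma=\{a\le u\le R-a\}$, whose length is $\Lambda$. Define

$$T=\int_0^1\mathbf 1_\Sigma(\psi_t)\,dt,\qquad Y=\int_0^1\mathbf 1_\Sigma(\psi_t)\tanh^2\!\rho(\psi_t)\,dt.$$

Since $\nabla u\perp\nabla\rho$, the field $\mathbf 1_\Sigma\tanh\rho\,\nabla\rho$ has distributional divergence $(d-1)\mathbf 1_\Sigma$. Integration by parts and Cauchy–Schwarz give

$$(d-1)\,\mathbb ET\le\sqrt{I\,\mathbb EY}. \tag{14}$$

We now bound $T$ and $Y$ using the action $\mathcal A=\int_0^1|\dot\psi_t|^2dt$. Define

$$F=\begin{cases}a-d_H(\cdot,\{u=a\})&\text{if }u<a,\\ u&\text{on }\Sigma,\\ R-a+d_H(\cdot,\{u=R-a\})&\text{if }u>R-a.\end{cases}$$

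Then $F$ is $1$-Lipschitz, with $|\nabla F|^2=1-\mathbf 1_\Sigma\tanh^2\rho$ off $\partial\Sigma$. Also $(F\circ\psi)'=0$ at almost every time spent on $\partial\Sigma$. The increment $G=F(\psi_1)-F(\psi_0)$ lies in $[R-2,R+2]$. Cauchy–Schwarz gives $G^2\le\mathcal A(1-Y)$, so

$$Y\le\frac{\mathcal A-G^2}{(R-2)^2}. \tag{15}$$

Next, $\int_0^1\mathbf 1_\Sigma(\psi_t)(F\circ\psi)'dt=\Lambda$ and $\int_0^1((F\circ\psi)'-G)^2dt\le\mathcal A-G^2$. Hence

$$\Lambda\le(R+2)T+\sqrt{\mathcal A-G^2}. \tag{16}$$

Project $\psi_0$ and $\psi_1$ onto the nearer boundary hyperplanes of $\Sigma$, obtaining $\bar x$ and $\bar y$. At distance $r$ from a hyperplane, projection contracts lengths by at least the factor $\cosh r$. So $\rho(\bar x),\rho(\bar y)\le\operatorname{sech}(a-1)$, and

$$\cosh d_H(\bar x,\bar y)\le\cosh\rho(\bar x)\cosh\rho(\bar y)\cosh\Lambda+\sinh\rho(\bar x)\sinh\rho(\bar y)\le(1+Ce^{-2a})\cosh\Lambda.$$

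Because $\Lambda>1$, this gives $d_H(\bar x,\bar y)\le\Lambda+Ce^{-2a}$. The triangle inequality then gives $d_H(\psi_0,\psi_1)\le G+Ce^{-2a}$. Since $Re^{-2a}=1/I$,

$$\mathbb E[\mathcal A-G^2]\le\delta+C/I=:\delta'.$$

Substituting (15) and (16) into (14) yields

$$(d-1)\frac{\Lambda-\sqrt{\delta'}}{R+2}\le\frac{\sqrt{I\delta'}}{R-2}.$$

Rearranging, and using $\sqrt{I\delta'}\le\sqrt{I\delta}+C$, proves (6). If $\delta=0$, then (6) and $I\ge(d-1)^2$ give $\Lambda\le C$, that is, $I\ge ce^R/R$. ∎

### D.2 Matching teachers

Use coordinates $(n,\xi)$, where $n$ is the signed distance to the hyperplane $\{u=R/2\}$. The vector $\xi\in\mathbb R^{d-1}$ gives normal coordinates for the foot point, centered on the axis. The metric is $dn^2+\cosh^2\!n\,g_{\mathbb H^{d-1}}$.

Choose independent variables $U\in(-\frac12,\frac12)$ and $\Xi\in B(0,\frac14)\subset\mathbb R^{d-1}$, with smooth compactly supported densities of finite Fisher information. Require

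$$\mathbb E|\Xi|^2\,I(\Xi)\le(1+\epsilon)^2(d-1)^2,$$

where $I(\Xi)$ is the Fisher information of $\Xi$. A smoothly truncated Gaussian, rescaled to fit the ball, satisfies this because the product is scale invariant.

Put $\omega=e^{-R/2}\cosh S\le1/R$ and $h(n)=\max\{e^{-R/2},\ \omega\operatorname{sech}n\}$. Define

$$\psi^S_t=(n_t,\ h(n_t)\Xi),\qquad n_t=U+(t-\tfrac12)R.$$

At both ends $h=e^{-R/2}$. The endpoints therefore do not depend on $S$, lie in the required balls, and are exactly $R$ apart. The coupling is optimal, because $n$ is $1$-Lipschitz and its mean increases by $R$. For $S=0$ the paths are geodesics. In general,

$$\delta=R\,\omega^2\,\mathbb E|\Xi|^2\int_{-S}^S\tanh^2\!n\,dn\le2SR\,\omega^2\,\mathbb E|\Xi|^2\le1. \tag{17}$$

The density of $\psi^S_t$ with respect to volume is

$$\frac{f_U(n-(t-\frac12)R)\,f_\Xi(\xi/h(n))}{(h(n)\cosh n)^{d-1}\,(\sinh|\xi|/|\xi|)^{d-2}}.$$

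Since $|h'/h|\le1$, the $n$-component of its score is bounded in $L^2$. So is the contribution of the last volume factor. The metric $g_{\mathbb H^{d-1}}$ dominates the Euclidean metric in normal coordinates. Hence

$$\sqrt I\le C+\Big(\frac{I(\Xi)}R\int_{\mathbb R}\frac{dn}{h(n)^2\cosh^2n}\Big)^{1/2}\le C+\Big(\frac{(2S+2)\,I(\Xi)}{R\,\omega^2}\Big)^{1/2}, \tag{18}$$

where we used $\int_S^\infty\operatorname{sech}^2n\,dn\le\operatorname{sech}^2S$.

Together, (17) and (18) give $\sqrt{\delta I}\le2(1+\epsilon)(d-1)S+C$. Equation (18) also gives $RI\le C(1+S)e^{R-2S}$, which is the stated bound on $\Lambda$. ∎
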